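# Hierarchical Mixtures-of-Experts for Exponential Family Regression Models: Dimension-Free Approximation and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical mixtures-of-experts (HME) with logistic gates and $m$ generalized linear experts. The target is a one-parameter exponential family regression model with mean $\psi(h(\mathbf x))$, where $h$ belongs to the Sobolev class $W_2^\infty$ over $[0,1]^s$. Jiang and Tanner proved the approximation rate $O(m^{-4/s})$ in Kullback-Leibler (KL) divergence. For the same targets we improve this bound in both $s$ and $m$, with constants that depend on neither.

With independent predictors, two layers achieve $O\{m^{-4/s}/\min(s,\log m)^2\}$. The divergence is therefore $O\{(\log m)^{-2}\}$ uniformly over all dimensions. For binary trees and a non-binary response, this dimension-free rate is exact.

For $s\ge2$, the worst-case divergence over all predictor distributions has exact order $(m\log m)^{-4/s}$. Over independent predictors, and for large $m$, it has exact order $s^{-4}(m\log m)^{-4/s}$. Three layers attain both orders. Corresponding bounds in $L_p$ norm are also given.

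## 1 Introduction

The mixtures-of-experts model of Jacobs, Jordan, Nowlan and Hinton (1991) and the HME model of Jordan and Jacobs (1994) combine simple regression models through weights that vary with the predictor. Their approximation theory for exponential families begins with Jiang and Tanner (1998, 1999). When the transformed mean $h$ has two bounded derivatives on $[0,1]^s$, they showed that $m$ experts give an error of $O(m^{-2/s})$ in $L_p$ norm and $O(m^{-4/s})$ in KL divergence. Their construction makes the gates imitate a fine partition and places one expert in each cell.

Related work concerns other experts or other targets. Zeevi, Meir and Maiorov (1998) approximate mean functions. Mendes and Jiang (2012) use polynomial experts to exploit further derivatives, and for $W_2^\infty$ their rate remains $m^{-4/s}$. Norets (2010) treats general conditional densities. He, Yang, Hu, Gao and Yang (2026) give bounds of order $m^{-1/s}$ for Lipschitz functions under sparse gating.

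Two questions remain in the original setting. (i) The quantity $m^{-4/s}$ is not small until $m$ is exponential in $s$. Can a fixed number of experts be accurate in every dimension? (ii) For fixed $s$, is the rate optimal? Jiang and Tanner (1998) leave this open. We show that the answer to (i) is yes for independent predictors and no in general. The answer to (ii) is no for every $s\ge2$, and we determine the optimal rate.

The main difficulty is that an HME mixes densities and cannot subtract them. The weighted average of the experts' linear predictors must be close to $h$, and the individual predictors must also be close to $h$, since otherwise the mixture is overdispersed. The second error, however, enters only through its square. Both of our constructions use this allowance.

Several of the ideas have precedents.

- Dimension-free approximation under summable influences is the subject of the junta theorems [Friedgut (1998), Austin (2016)]. For linear approximation in a periodic Hilbert space analogue of $W_2^\infty$, Kühn, Mayer and Ullrich (2016) found logarithmic decay in high dimension and an asymptotic constant of order $s^{-2}$.
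- Klusowski and Tian (2024) bound the squared error of a tree on additive targets by the reciprocal of its depth. Arlot and Genuer (2014) show that averaging random partitions reduces bias.
- Our first construction adapts randomized multilevel sampling [Giles (2008), Rhee and Glynn (2015)].
- Our second construction uses the sparse grids of Smolyak (1963). It also reuses a table of short patterns, a device of Lupanov (1958) that Yarotsky (2017) applied to neural networks.
- Our counting lower bound follows the method of Maiorov and Meir (2000).

## 2 Notation and Definitions

### 2.1 The Family of Target Functions

The predictor $\mathbf x$ lies in $\Omega=[0,1]^s$ and has an absolutely continuous distribution $\kappa$. The response $y$ lies in a set $A\subset\Re$ carrying a measure $\lambda$. We fix a family of densities
$$\pi(t,y)=\exp\{y\eta(t)-\zeta(t)\}\pi_0(y),\qquad t\in\Re,$$
with $\pi_0>0$ and mean $\psi(t)$. As in Jiang and Tanner (1998), $W_2^\infty$ consists of the $h\in C^2(\Omega)$ with
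$$\sum_{0\le|\mathbf k|\le2}\|D^{\mathbf k}h\|_\infty\le1. \tag{1}$$
The family $\Phi$ consists of the targets $\varphi(\mathbf x,y)=\pi(h(\mathbf x),y)$ with $h\in W_2^\infty$.

### 2.2 The Family of HME Approximators

A network is a rooted tree in which all nodes of a given layer have the same number of children. Each internal node is a logistic gate. It gives each child a *score*, which is an arbitrary affine function of $\mathbf x$, and a probability proportional to the exponential of that score. The weight $g_J(\mathbf x)$ of a leaf $J$ is the product of the probabilities along its path. The network's density is
$$f(\mathbf x,y)=\sum_Jg_J(\mathbf x)\pi(h_J(\mathbf x),y),\qquad h_J(\mathbf x)=\alpha_J+\beta_J^T\mathbf x .$$
We express compactness of the expert parameters by requiring $\sup_\Omega|h_J|\le B$, where $B\ge3$ is fixed.

Let $\Pi_m$ be the set of these densities with at most $m$ experts. Let $\Pi_{m,\ell}$ be the subset with at most $\ell$ layers, and $\Pi_m^{\rm bin}$ the subset with two children per gate. Throughout, $m\ge3$ and
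$$k_*=\min(s,\log m).$$

### 2.3 Measures of Discrepancy

We use
$$\mathrm{KL}(f,\varphi)=\int\varphi\log(\varphi/f)\,d\lambda\,d\kappa$$
and the norm $\|f-\varphi\|_{p,\sigma}$ of $L_p(\sigma)$. Here $1\le p<\infty$, and $\sigma$ is any probability measure on $\Omega\times A$ with first marginal $\kappa$. For functions of $\mathbf x$ alone, $\|\cdot\|_p$ is the norm of $L_p(\kappa)$.

Lower bounds are stated for the weaker distance
$$\mathrm D(f,\varphi)=\int|f-\varphi|\,\omega\,d\lambda\,d\kappa,\qquad\omega(y)=\min\{1,\pi(0,y)\}.$$
Pinsker's inequality gives $\mathrm D^2\le2\,\mathrm{KL}$. Also $\mathrm D\le\|f-\varphi\|_{p,\sigma}$ when $d\sigma=\pi(0,y)\,d\lambda\,d\kappa$.

The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $\pi$, $B$ and, where relevant, $p$. **They never depend on $m$, $s$ or $\kappa$.** The symbol $\asymp$ has the same uniformity.

### 2.4 Technical Definitions

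**Definition 1** *(Grid).* A grid is a partition of $\Omega$ into boxes, obtained by partitioning each coordinate into intervals.

**Definition 2** *(Rank).* The rank of a network is the largest dimension, over its leaves $J$, of the linear span of $\{\nabla g_J(\mathbf x):\mathbf x\in\Omega\}$.

A binary network with $m$ experts has rank at most $\log_2m$, whatever the directions of its gates.

## 3 Results and Conditions

The proofs are given in the Appendix. Condition 1 is assumed throughout. Condition 2 is assumed only for upper bounds on $\|\cdot\|_{p,\sigma}$.

**Condition 1** *(Regular Family).* The function $\eta$ is twice continuously differentiable, $\eta'$ never vanishes, and $\eta$ takes values in the interior of the natural parameter space. The measure $\lambda$ is not concentrated at one point.

**Condition 2** *(Bounded Derivatives).* Both $\partial_t\pi$ and $\partial_t^2\pi$ are bounded on $[-B,B]\times A$.

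**Condition 3** *(Independent Predictors).* The distribution $\kappa$ is a product measure. Its marginals may differ.

**Condition 4** *(Non-Binary Response).* The support of $\lambda$ contains at least three points.

Our first theorem gives a bound that tends to zero uniformly in the dimension.

**Theorem 1** *(Dimension-Free Approximation Rate). Under Condition 3, for every $s\ge1$ and $\varphi\in\Phi$,*
$$\inf_{f\in\Pi_{m,2}}\|f-\varphi\|_{p,\sigma}\le\frac{C}{k_*m^{2/s}}\le\frac C{\log m},\qquad
\inf_{f\in\Pi_{m,2}}\mathrm{KL}(f,\varphi)\le\frac{C}{k_*^2m^{4/s}}\le\frac C{(\log m)^2}.$$
*The bounds $C/\log m$ and $C/(\log m)^2$ also hold for $\Pi_m^{\rm bin}$.*

A third layer improves the order in $m$.

**Theorem 2** *(Approximation Rate with Three Layers). Let $s\ge2$ and $\varphi\in\Phi$.*

*(a) For every $\kappa$,*
$$\inf_{f\in\Pi_{m,3}}\|f-\varphi\|_{p,\sigma}\le\frac C{(m\log m)^{2/s}},\qquad\inf_{f\in\Pi_{m,3}}\mathrm{KL}(f,\varphi)\le\frac C{(m\log m)^{4/s}}.$$

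*(b) Under Condition 3, if $\log m\ge C_0s^2$, then*
$$\inf_{f\in\Pi_{m,3}}\|f-\varphi\|_{2,\sigma}\le\frac C{s^2(m\log m)^{2/s}},\qquad\inf_{f\in\Pi_{m,3}}\mathrm{KL}(f,\varphi)\le\frac C{s^4(m\log m)^{4/s}}.$$

The next theorem shows that further layers cannot improve these orders.

**Theorem 3** *(Lower Bounds for All Structures). Let $s\ge1$.*

*(a) There exist $\kappa$ and $\varphi\in\Phi$ such that $\mathrm D(f,\varphi)\ge c(m\log m)^{-2/s}$ for all $f\in\Pi_m$.*

*(b) There exist a product measure $\kappa$ with density at most $3^s$, and $\varphi\in\Phi$, such that $\mathrm D(f,\varphi)\ge ck_*^{-2}(m\log m)^{-2/s}$ for all $f\in\Pi_m$.*

In high dimension, overdispersion gives a stronger lower bound for networks of small rank.

**Theorem 4** *(Lower Bound in High Dimension). Assume Condition 4 and let $\kappa$ be uniform. If $R\ge\log m$ is an integer and $s\ge CR$, there is a $\varphi\in\Phi$ such that $\mathrm D(f,\varphi)\ge c/R$ for every $f\in\Pi_m$ given by a network of rank at most $R$.*

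Combining the four theorems with Pinsker's inequality yields three exact orders.

**Corollary 1** *(Exact Rates). For all $s\ge2$ and $m\ge3$,*
$$\sup_\kappa\ \sup_{\varphi\in\Phi}\ \inf_{f\in\Pi_m}\mathrm{KL}(f,\varphi)\asymp(m\log m)^{-4/s}.$$
*If also $\log m\ge C_0s^2$, then*
$$\sup_{\kappa\ {\rm product}}\ \sup_{\varphi\in\Phi}\ \inf_{f\in\Pi_m}\mathrm{KL}(f,\varphi)\asymp s^{-4}(m\log m)^{-4/s}.$$
*Under Condition 4,*
$$\sup_{s\ge1}\ \sup_{\kappa\ {\rm product}}\ \sup_{\varphi\in\Phi}\ \inf_{f\in\Pi_m^{\rm bin}}\mathrm{KL}(f,\varphi)\asymp(\log m)^{-2}.$$

Some remarks on the conditions follow.

(i) Conditions 1 and 2 hold for the normal, Poisson, binomial and exponential models with the identity, log, logit and log links, respectively. The response need not be truncated.

(ii) Condition 3 cannot be dropped from Theorem 1. By Theorem 3(a), the worst-case error is bounded away from zero when $s\ge\log m$. If $\kappa$ is at most $K$ times an absolutely continuous product distribution, the KL bounds of Theorems 1 and 2(b) hold with an extra factor $K$.

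(iii) Fix $s\ge2$ and any $\kappa$ with density bounded away from zero. Then $\kappa$ dominates a fixed multiple of the measure in Theorem 3(b). Hence $(m\log m)^{-4/s}$ is the exact KL order for this $\kappa$, with constants now depending on $s$ and $\kappa$.

(iv) All statements about the dependence on $s$ refer to Jiang and Tanner's normalization (1), which sums the norms of the derivatives.

## 4 Conclusions

We have strengthened the approximation theorems of Jiang and Tanner (1998) for logistic gates, with no additional smoothness of $h$. The results differ from theirs in three respects. (i) With independent predictors, $\exp(C/\varepsilon)$ experts give $L_p$ error $\varepsilon$ in every dimension. (ii) For every predictor distribution and $s\ge2$, the KL rate $m^{-4/s}$ improves to $(m\log m)^{-4/s}$. (iii) Matching lower bounds identify both the order in $m$ and the dependence of the asymptotic constant on $s$.

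Some cases are not settled. For a binary response, or for networks of unrestricted rank, we locate the dimension-free KL rate only between $(\log m)^{-4}$ and $(\log m)^{-2}$. For $s=1$ a logarithmic gap remains. For $s=2$, Theorem 2 uses one more layer than the $s$ layers used by Jiang and Tanner.

## Appendix: Proofs

### A.1 Preliminaries

We use three standard results, with $p\ge2$ in the first two.

**(M)** Martingale differences satisfy $\|\sum X_i\|_p^2\le C\sum\|X_i\|_p^2$. This follows from the inequalities of Burkholder (1973) and Minkowski.

**(R)** Independent centered variables satisfy $\mathrm E|\sum X_i|^p\le C\{(\sum\mathrm EX_i^2)^{p/2}+\sum\mathrm E|X_i|^p\}$ [Rosenthal (1970)].

**(W)** If $N\ge P$, then $N$ real polynomials of degree at most $d\ge1$ in $P$ variables have at most $(8edN/P)^P$ sign vectors in $\{-1,0,1\}^N$ [Warren (1968), Goldberg and Jerrum (1995)]. By adding dummy polynomials, the bound $(8edN)^P$ holds for all $N\ge1$.

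**Lemma 1.** *Let $|t|\le1$, let $T$ be a random variable in $[-B,B]$, and put $\pi_t=\pi(t,\cdot)$ and $f=\mathrm E\pi_T$. Then:*

*(a) $\int\pi_t\log(\pi_t/f)\,d\lambda\le C[\{\mathrm E(T-t)\}^2+\mathrm E(T-t)^4]$;*

*(b) under Condition 2, $\sup_y|f-\pi_t|\le C\{|\mathrm E(T-t)|+\mathrm E(T-t)^2\}$;*

*(c) under Condition 4, $\int|f-\pi_t|\,\omega\,d\lambda\ge c\,\mathrm E(T-t)^2$.*

*Proof.* Part (b) is Taylor's formula.

For (a), let $u$ range over $|u-t|\le\delta\le1$. Then
$$\frac{\sup_u(|\partial_u\pi_u|^2+|\partial_u^2\pi_u|^2)}{\inf_u\pi_u}\le C(1+y^4)e^{C\delta|y|}\pi_t .$$
By Condition 1 we can fix $\delta$ so that the integral of the right side is bounded for $|t|\le1$. Let $q=\Pr(|T-t|>\delta)\le\delta^{-4}\mathrm E(T-t)^4$. If $q>1/2$, convexity bounds the divergence by a constant, which suffices.

Otherwise let $\mathrm E_0$ denote expectation given $|T-t|\le\delta$, and put $f_0=\mathrm E_0\pi_T$. Since $f\ge(1-q)f_0$, the divergence is at most
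$$2q+\int\frac{(f_0-\pi_t)^2}{f_0}\,d\lambda\le2q+C[\{\mathrm E_0(T-t)\}^2+\mathrm E_0(T-t)^4],$$
by Taylor's formula. Now use $|\mathrm E_0(T-t)|\le2|\mathrm E(T-t)|+Cq$ and $\mathrm E_0(T-t)^4\le2\mathrm E(T-t)^4$.

For (c), choose $\alpha<\beta$ and bounded sets $A_0,A_1,A_2$ of positive measure with $\sup A_0<\alpha$, $A_1\subset[\alpha,\beta]$ and $\inf A_2>\beta$. Let $\nu_i$ be the probability measure on $A_i$ proportional to $\omega\pi_t\,d\lambda$. For a suitable $\theta\in(0,1)$, the signed measure $\nu=\theta\nu_0+(1-\theta)\nu_2-\nu_1$ annihilates affine functions.

For $d$ in a bounded set, subtract from $e^{dy}$ its linear interpolant at $\alpha$ and $\beta$. The difference is nonpositive on $A_1$ and at least $cd^2$ on $A_0\cup A_2$. Thus $\int e^{dy}\,\nu(dy)\ge cd^2$. Taking $d=\eta(T)-\eta(t)$ gives
$$\int(f/\pi_t-1)\,d\nu\ge c\,\mathrm E(T-t)^2.$$
Since $|d\nu|\le C\omega\pi_t\,d\lambda$, part (c) follows. ∎

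For a network and a target, define
$$\mathcal R_p=\Big\|\sum_Jg_Jh_J-h\Big\|_p+\Big\{\int\sum_Jg_J|h_J-h|^{2p}\,d\kappa\Big\}^{1/p}.$$
Lemma 1 and Jensen's inequality give
$$\|f-\varphi\|_{p,\sigma}\le C\mathcal R_p,\qquad\mathrm{KL}(f,\varphi)\le C\mathcal R_2^2. \tag{2}$$
It therefore suffices to bound $\mathcal R_p$ for $p\ge2$.

A single gate can imitate any grid. For breakpoints $t_1<t_2<\cdots$ in a coordinate $x$, give the $j$th interval the score $\tau\sum_{i<j}(x-t_i)$. Give each box the sum of the scores of its sides. As $\tau\to\infty$, the probabilities tend $\kappa$-almost everywhere to the indicators of the boxes. By dominated convergence we may use these limiting *grid gates* when bounding $\inf\mathcal R_p$.

We may also replace a child by $q$ copies with scores lowered by $\log q$. In particular, the numbers of children within a layer can always be made equal to their maximum.

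Write $h_{ij}=\|\partial_i\partial_jh\|_\infty$. By (1), $\sum_jh_{ij}\le1$ and $\sum_{i,j}h_{ij}\le2$. Every tangent plane of $h$ is bounded by $1$ on $\Omega$. It differs from $h$ by at most $\delta^2$ on any box with sides at most $\delta$ that contains the point of tangency. Tangent planes on a regular grid therefore give
$$\mathcal R_p\le8m^{-2/s}. \tag{3}$$

### A.2 Proof of Theorem 1

The next lemma provides a random step function with error of order $k^{-1/2}$ and bias of order $k^{-1}$.

**Lemma 2.** *Let $\kappa$ be a product measure, let $k=2^\rho$ with $\rho\ge0$ an integer, and let $a_{ij}\ge0$ satisfy*
$$\sum_ja_{ij}\le1/k\ \text{ for all }i,\qquad\sum_{i,j}a_{ij}\le1.$$
*Suppose $u\in C^2(\Omega)$, $|u|\le1/4$, $|\partial_iu|\le a_{ii}$, and $|\partial_i\partial_ju|\le a_{ij}$ for $i\ne j$. Then there is a random function $U$, constant on the cells of a random grid with at most $2^{9k}$ cells, such that for every $p\ge2$,*
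$$|U|\le\tfrac12,\qquad\|\mathrm EU-u\|_p\le C/k,\qquad\mathrm E\|U-u\|_p^p\le Ck^{-p/2}.$$
*The randomization and the grid depend only on $k$ and $(a_{ij})$.*

*Proof. Step 1: decomposition.* Write $u=\int u\,d\kappa+\sum_id_i$, where $d_i$ is the martingale difference obtained by revealing $x_i$ after $x_1,\dots,x_{i-1}$. Independence gives $|\partial_jd_i|\le a_{ij}$ for every $j$. Indeed, for $j<i$ this derivative is an average of increments of $\partial_ju$ in coordinate $i$. For $j=i$ it is an average of $\partial_iu$, and for $j>i$ it is zero.

For $0\le r\le\rho$, put $q_r=2^{-r}$ and $\tau_r=q_r/k$. Let $l_{ijr}$ be the least integer $l\ge0$ with $2^{-l}a_{ij}\le\tau_r$. Let $P_{ir}$ be conditional expectation on the grid with $2^{l_{ijr}}$ equal intervals in coordinate $j$. These grids are nested in $r$, and $P_{i0}d_i=0$. Define
$$N_{ir}=\sum_jl_{ijr},\qquad v_{ir}=\sum_j\min(a_{ij},\tau_r)^2,\qquad\Delta_{ir}=(P_{ir}-P_{i,r-1})d_i\quad(r\ge1).$$
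We call $N_{ir}$ the cost of the pair $(i,r)$.

Within a cell of the $(i,r)$ grid, the coordinates are independent, and changing $x_j$ changes $d_i$ by at most $\min(a_{ij},\tau_r)$. Applying (M) in each cell, and using $v_{i,r-1}\le4v_{ir}$, we get
$$\|d_i-P_{ir}d_i\|_p^2\le Cv_{ir},\qquad\|\Delta_{ir}\|_p^2\le Cv_{ir}. \tag{4}$$

We also have
$$N_{ir}\le k,\qquad\sum_{i,r}q_rN_{ir}\le4k,\qquad\sum_{i,r}\frac{v_{ir}}{q_r}\le\frac4k,\qquad\frac{v_{ir}}{q_r^2}\le\frac1k. \tag{5}$$
The first inequality follows from $l_{ijr}\le a_{ij}/\tau_r$ and $\tau_r\ge k^{-2}$. The second and third follow from the geometric sums
$$\sum_r\tau_rl_{ijr}=\sum_{l\ge0}\ \sum_{r:\,\tau_r<2^{-l}a_{ij}}\tau_r\le4a_{ij},\qquad\sum_r\frac{\min(a_{ij},\tau_r)^2}{\tau_r}\le4a_{ij}.$$
The fourth follows from $v_{ir}\le\tau_r/k$ and $q_r\ge1/k$.

*Step 2: sampling with bounded cost.* List the pairs $(i,r)$ with $r\ge1$ in order of decreasing cost. Cut the list into consecutive groups, closing a group as soon as its sum of $q_r$ reaches $1/2$. Each group has sum at most $1$. Independently in each group, select at most one pair, choosing $(i,r)$ with probability $q_r$.

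The selection in the first group costs at most $k$. The selection in any later group costs no more than the least cost in the preceding group. That least cost is at most twice the preceding group's sum of $q_rN_{ir}$. By (5), the total cost is always at most $9k$. Hence the common refinement of the selected grids has at most $2^{9k}$ cells, and
$$U_0=\int u\,d\kappa+\sum_{(i,r)\ {\rm selected}}\Delta_{ir}/q_r$$
is constant on each of them.

*Step 3: errors.* We have $u-\mathrm EU_0=\sum_i(d_i-P_{i\rho}d_i)$. Since $P_{i\rho}$ is a product of one-dimensional conditional expectations, the $i$th summand depends only on $x_1,\dots,x_i$ and integrates to zero in $x_i$. By (M) and (4),
$$\|u-\mathrm EU_0\|_p^2\le C\sum_iv_{i\rho}\le C\tau_\rho=Ck^{-2}.$$
Next apply (R) to the groups at fixed $\mathbf x$, and integrate. Minkowski's inequality, (4) and (5) give
$$\mathrm E\|U_0-\mathrm EU_0\|_p^p\le C\Big(\sum_{i,r}\frac{v_{ir}}{q_r}\Big)^{p/2}+C\sum_{i,r}\frac{v_{ir}}{q_r}\Big(\frac{v_{ir}}{q_r^2}\Big)^{p/2-1}\le Ck^{-p/2}.$$

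Finally, let $U$ be $U_0$ truncated to $[-1/2,1/2]$. Since $|u|\le1/4$, we have $|U-u|\le|U_0-u|$ and $|U-U_0|\le4|U_0-u|^2$. The bounds above, with exponent $2p$, show that truncation adds at most $C/k$ to the bias. ∎

*Proof of Theorem 1.* If $k_*<20$, use (3). Otherwise let $k$ be the largest power of two not exceeding $k_*/20$, and put
$$n=\lfloor(me^{-10k})^{1/s}\rfloor\ge m^{1/s}/4.$$
Let $b_i=\sum_jh_{ij}$ and $k_i=1+\lfloor kb_i\rfloor$. Cut coordinate $i$ into $nk_i$ equal intervals. This grid has at most $n^s\prod_i(1+kb_i)\le n^se^{2k}$ cells.

In each cell $Q$, take a tangent plane $\ell_Q$ and regard $u_Q=n^2(h-\ell_Q)/4$ as a function on the unit cube. It satisfies the hypotheses of Lemma 2 with
$$a_{ii}=b_i/(4k_i),\qquad a_{ij}=h_{ij}/(4k_i)\quad(j\ne i).$$
The conditional distribution on $Q$ is a product measure. Cells of measure zero may be ignored.

The $a_{ij}$ do not depend on $Q$, so we use the same random selection in every cell. Let $H=\ell_Q+4n^{-2}U_Q$ on $Q$. Then $H$ is piecewise affine on a single grid with at most $2^{9k}e^{2k}n^s$ cells, and each affine piece is bounded by $3$ on $\Omega$. Moreover,
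$$\|\mathrm EH-h\|_p\le\frac C{n^2k},\qquad\{\mathrm E\|H-h\|_{2p}^{2p}\}^{1/p}\le\frac C{n^4k}.$$

Take $k$ independent copies of $H$. The first layer chooses among them with equal probabilities. The second layer uses the grid gate of the chosen copy, with its affine pieces as experts. There are at most $k2^{9k}e^{2k}n^s\le m$ experts.

By (M), the average of the copies has expected $L_p$ distance at most $C/(n^2k)$ from $\mathrm EH$. Hence $\mathrm E\mathcal R_p\le C/(n^2k)$, and some realization satisfies this bound. Now apply (2). The dimension-free bounds follow because $te^{-2t}\le1$ for $t=(\log m)/s$.

For binary trees, refine each grid so that every coordinate has a power of two as its number of intervals. This at most squares the number of cells. Both the choice among the $k$ copies and the grid gates can then be carried out by successive two-way gates, with duplication to equalize depths. Starting from $\lfloor\sqrt m\rfloor$ in place of $m$ proves the last assertion, which is trivial for $m<9$. ∎

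### A.3 Proof of Theorem 2

A *rule of size $T$* on $[0,1]^{s-1}$ is a sum of at most $T$ operators of the form
$$u\mapsto\Big(\int u\,d\mu\Big)\,a\,1_F.$$
Here $\mu$ is a probability measure, $F$ is a box, and $a$ is affine with $|a|\le1$ on the cube. Sizes add under addition and multiply under composition. Put $[u]=\sum_{i,j}\|\partial_i\partial_ju\|_\infty$.

**Lemma 3.** *(a) There is a rule $I$ of size $2s$ with $\|u-Iu\|_\infty\le[u]$ for all $u\in C^2$.*

*(b) For every product measure there is a rule $S$ of size $64^s$ with $\|u-Su\|_2\le10[u]/s^2$ for all $u\in C^2$.*

*Proof.* Let $Iu=u(0)+\sum_i\{u(\mathbf e_i)-u(0)\}x_i$ and $v=u-Iu$. Then $v(0)=0$, and the mean value theorem gives $\sum_i\|\partial_iv\|_\infty\le[u]$. This proves (a).

For (b), let $E_{il}$ be conditional expectation in coordinate $i$ on $2^l$ equal intervals, with $E_{i,-1}=0$. The operators $\Delta_{\mathbf l}=\prod_i(E_{il_i}-E_{i,l_i-1})$ are mutually orthogonal projections that sum to the identity. With $|\mathbf l|=\sum_il_i$, we have
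$$|\mathbf l|^2=\sum_{i,j}\sum_{\alpha,\beta\ge0}1\{l_i>\alpha,\ l_j>\beta\}.$$
Minkowski's inequality therefore gives
$$\Big(\sum_{\mathbf l}|\mathbf l|^4\|\Delta_{\mathbf l}v\|_2^2\Big)^{1/2}\le\sum_{i,j}\sum_{\alpha,\beta\ge0}\|(1-E_{i\alpha})(1-E_{j\beta})v\|_2 .$$
A summand is at most $2^{-\alpha-\beta}\|\partial_i\partial_jv\|_\infty$ if $i\ne j$, and at most $2^{-\max(\alpha,\beta)}\|\partial_iv\|_\infty$ if $i=j$. So the right side is at most $4[u]+6[u]$.

Thus $P=\sum_{|\mathbf l|\le s}\Delta_{\mathbf l}$ satisfies $\|v-Pv\|_2\le10[u]/s^2$. This sum has at most $4^s$ terms. Each is a signed sum of at most $2^s$ conditional expectations on grids with at most $2^s$ cells. Hence $P$ has size $16^s$, and $S=I+P-PI$ proves (b). ∎

**Lemma 4.** *For each integer $L\ge1$, there are a number $\Gamma\ge1$ and a finite set $\mathcal P$ of functions on $[0,1]$ of the form*
$$g(\xi)=\Big(1+\sum_{j=0}^Lc_je^{\gamma_j\xi}\Big)^{-1},\qquad c_j>0,$$
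*with the following properties.*

*(a) Both $\Gamma$ and $(L+1)(|\mathcal P|+1)$ are at most $e^{C_1L}$.*

*(b) The set $\mathcal P$ contains the constant $1/2$ and a distinguished member $g_0$.*

*(c) Every $u\in C^2[0,1]$ with $|u|,|u'|,|u''|\le1$ is uniformly within $CL^{-2}$ of $\Gamma(g-g_0)$ for some $g\in\mathcal P$.*

*Proof.* These functions $u$ have a uniform $L^{-2}$-net consisting of at most $e^{CL}$ of them [Kolmogorov and Tikhomirov (1959)]. By Jackson's theorem in the variable $e^\xi$, each net element is within $CL^{-2}$ of some $P(\xi)=\sum_{j=0}^Lp_je^{j\xi}$. Since $|P|\le C$, the coefficients satisfy $|p_j|<K$ with $K=e^{CL}$.

Put $\Gamma=3K(L+1)e^LL^2$ and
$$1/g_0=1+\Gamma^{-1}K\sum_{j=0}^Le^{j\xi},\qquad1/g=1/g_0-P/\Gamma.$$
Both functions have the required form. Also $\Gamma(g-g_0)=Pgg_0$ and $0\le1-gg_0\le L^{-2}$. The constant $1/2$ is obtained by taking all $\gamma_j=0$. ∎

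*Proof of Theorem 2.* In case (a) use Lemma 3(a), with $T=2s$. In case (b) use Lemma 3(b) for the conditional distribution in each cell, with $T=64^s$. Let $n$ be an integer with
$$n\ge C_2T^2s^2, \tag{6}$$
where $C_2$ is large. Put
$$R=\lfloor n^{1/8}\rfloor,\qquad L=\lfloor(\log R)/C_1\rfloor,\qquad w=L+1,\qquad n_1=\lceil Ts^2n/L\rceil.$$
Then $L\asymp\log n$, $\Gamma\le R$ and $w(|\mathcal P|+1)\le R$.

*Step 1: approximation by patterns.* Cut $x_1$ into $n_1$ equal intervals and every other coordinate into $n$. All sides of a cell $Q$ are at most $L/n$. Let $\xi$ be its first coordinate rescaled to $[0,1]$, let $\ell_Q$ be a tangent plane at a point of $Q$, and put $u_Q=h-\ell_Q$. Then
$$|u_Q|\le L^2/n^2,\qquad|\partial_\xi u_Q|,\ |\partial_\xi^2u_Q|\le\delta:=\frac L{nn_1}\le\frac{L^2}{Ts^2n^2}.$$

For fixed $\xi$, apply the rule to $u_Q$ in the other rescaled coordinates, in which $[u_Q]\le2/n^2$. The result has the form $\sum_{t\le T}u_t(\xi)a_t1_{F_t}$. Each $u_t$ is an average of $u_Q$ over those coordinates, so Lemma 4 applies to $\{u_t-u_t(0)\}/\delta$.

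Replace $u_t$ by $u_t(0)+\delta\Gamma(g_t-g_0)$. The total change is at most $CT\delta L^{-2}\le C/(sn)^2$. Adding back $\ell_Q$ gives a function $\tilde h$ with
$$\|\tilde h-h\|_\infty\le Cn^{-2}\ \text{ in case (a)},\qquad\|\tilde h-h\|_2\le C(sn)^{-2}\ \text{ in case (b)}. \tag{7}$$

*Step 2: grouping equal patterns.* Merge runs of $R$ consecutive cells in the $x_2$ direction into blocks, allowing a shorter last run. The cells of a block $G$ share the same variable $\xi$. Let $\ell_G$ be a tangent plane at a point of $G$.

On $G$, the function $\tilde h-\ell_G$ is a sum of at most $N=4TR$ terms $g(\xi)a(\mathbf x)1_F(\mathbf x)$, where $g\in\mathcal P$, $F$ is a box and $a$ is affine. The affine factors are $2(\ell_Q-\ell_G)$ and $2u_t(0)a_t$, which go with $g=1/2$, and $\pm\delta\Gamma a_t$. In the original coordinates, $\|\nabla(\ell_Q-\ell_G)\|_{\ell_1}\le2R/n$ and $\|\nabla a_t\|_{\ell_1}\le2n$. Hence every term satisfies
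$$|a|\le CR^3/n^2\ \text{ on }F,\qquad|a|\le CR^3/n\ \text{ on }\Omega. \tag{8}$$

Adding zero terms as needed, sort the terms into $H=\lceil N/w\rceil+|\mathcal P|$ batches, each consisting of $w$ terms with the same $g$. Note that $wH\le N+R\le2N$.

*Step 3: the network.* The first layer selects the block by a grid gate. Each child is duplicated $H$ times, so this layer also selects a batch with probability $1/H$.

The second gate has $2w$ children. The first $w$ correspond to the terms of the batch and have score $-\log w$. The others have the scores $\log c_j+\gamma_j\xi$ that define the batch's function $g$. Each of the first $w$ children thus has probability $g(\xi)/w$.

Below the child for a term $ga1_F$, the third layer is a grid gate with at most $3^s$ cells, one of which is $F$. It uses the expert $\ell_G+wHa$ on $F$ and $\ell_G$ elsewhere. Below the other $w$ children, every expert is $\ell_G$.

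By construction, $\sum_Jg_Jh_J=\tilde h$ almost everywhere. By (8) and (6), every expert is bounded on $\Omega$ by $1+CTn^{-1/2}\le3$. Wherever an expert has positive weight, it is within $CTR^4/n^2\le CTn^{-3/2}$ of $h$. The second term of $\mathcal R_p$ is therefore at most $CT^2n^{-3}\le C(sn)^{-2}$. Together with (7), this gives $\mathcal R_p\le Cn^{-2}$ in case (a) and $\mathcal R_2\le C(sn)^{-2}$ in case (b).

*Step 4: counting.* The number of experts is at most
$$\frac{2n_1n^{s-1}}R\cdot2wH\cdot3^s\le\frac{64T^2s^23^sn^s}L\le\frac{C_3^sn^s}{\log n}.$$
Enlarging $C_2$ does not affect $C_3$, so we may assume $C_2\ge4C_3$. Given $m$, choose
$$n=\lfloor(m\log m)^{1/s}/(2C_3)\rfloor.$$
If (6) holds, then $(m\log m)^{1/s}\le4C_3n\le n^2$. Hence $\log n\ge(\log m)/(2s)$, and the number of experts is at most $2s2^{-s}m\le m$. The asserted bounds follow from (2).

In case (b), (6) holds when $\log m\ge C_0s^2$. In case (a), failure of (6) implies $m\le(Cs^4)^s$. Then $(\log m)^{2/s}\le C$, and (3) gives the result. ∎

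### A.4 Proof of Theorem 3

Let $k=\min(s,\lceil\log m\rceil)\le2k_*$ and $n=\lceil C_4(m\log m)^{1/k}\rceil$, with $C_4$ chosen below. If $k<s$, then $(m\log m)^{1/k}\le e^2$. Thus in all cases
$$n\le2e^2C_4(m\log m)^{1/s}. \tag{9}$$

*Step 1: the targets.* We construct a set $\mathcal Z\subset\{0,\dots,n-1\}^k$ and functions $\chi_z$, $z\in\mathcal Z$, of the first $k$ coordinates. They have disjoint supports, and $\chi_z=1$ on $(z+[1/3,2/3]^k)/n$.

For (b), take all $z$ and put $\chi_z=\prod_{i\le k}\chi(nx_i-z_i)$. Here $0\le\chi\le1$ is a fixed smooth function, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Set $\varepsilon=c/(kn)^2$.

For (a), take a maximal set $\mathcal Z$ with pairwise $\ell_1$ distances greater than $6k$. An $\ell_1$ ball of radius $6k$ about a lattice point contains at most $2^k\binom{7k}k\le256^k$ lattice points, so $|\mathcal Z|\ge(n/256)^k$. Put
$$\chi_z=\chi\Big(k^{-1}\sum_{i\le k}\sqrt{1+(nx_i-z_i)^2}\Big),$$
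where now $\chi$ is smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Then $|\partial_i\chi_z|\le Cn/k$, $|\partial_i^2\chi_z|\le Cn^2/k$, and $|\partial_i\partial_j\chi_z|\le Cn^2/k^2$ for $i\ne j$. Set $\varepsilon=c/n^2$.

In both cases $N=|\mathcal Z|\ge(n/256)^k$, and $h=\varepsilon\sum_z\varsigma_z\chi_z$ belongs to $W_2^\infty$ for every $\varsigma\in\{-1,1\}^N$. Let $\kappa$ be the law of $((Z+U)/n,U')$, where $Z,U,U'$ are independent and uniform on $\mathcal Z$, $[1/3,2/3]^k$ and $[0,1]^{s-k}$. In case (b), this is a product measure with density at most $3^s$.

*Step 2: reduction to a scalar function.* Put
$$\Psi(t)=\int\omega(y)\,\mathrm{sign}\{\partial_t\pi(0,y)\}\,\pi(t,y)\,d\lambda,\qquad F=\sum_Jg_J\Psi(h_J).$$
Then $\mathrm D(f,\varphi)\ge\|F-\Psi(h)\|_1$. By Condition 1, $\Psi$ is continuously differentiable and $\Psi'(0)>0$. Taking the constant in $\varepsilon$ small, we have $\pm\{\Psi(\pm\varepsilon)-\Psi(0)\}\ge2c_0\varepsilon$ for a constant $c_0>0$.

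*Step 3: counting sign vectors.* Fix $U$ and $U'$, and let $\mathbf x_z$ be the point with $Z=z$. On these points each expert has the form $\alpha+\beta^Tz/n$, with $|\alpha|\le B$ and $|\beta_i|\le2B$. Round these coefficients to a mesh $c\varepsilon/k$. The resulting function $\tilde F$ is within $c_0\varepsilon$ of $F$ at every $\mathbf x_z$. There are at most $(Ck/\varepsilon)^{(k+1)m}$ outcomes of the rounding.

Delete the layers with one child. There remain at most $2^m$ tree shapes, each with fewer than $m$ gates and $2m$ edges. An exponentiated score at $\mathbf x_z$ is a monomial $t_0t_1^{z_1}\cdots t_k^{z_k}$ of degree at most $kn$ in positive parameters. These parameters absorb $U$ and $U'$.

For a fixed shape and rounding, multiply $\tilde F(\mathbf x_z)-\Psi(0)$ by all the gate denominators. This preserves its sign and gives a polynomial of degree at most $mkn$ in at most $2m(k+1)$ variables. By (W), as the network, $U$ and $U'$ vary, the number of sign vectors of $(\tilde F(\mathbf x_z)-\Psi(0))_z$ is at most
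$$\exp\{Cmk^2\log(mn)\}.$$
Since $N\ge(C_4/256)^km\log m$ and $\log(mn)\le C\log C_4\log m$, this number is less than $e^{N/8}$ when $C_4$ is large.

By Hoeffding's inequality, a uniformly random $\varsigma$ differs from a given sign vector in at most $N/4$ places with probability at most $e^{-N/8}$. Some $\varsigma$ therefore differs from every one of these vectors in more than $N/4$ places. At each such place $|F-\Psi(h)|\ge c_0\varepsilon$. Integrating over $U$ and $U'$ gives $\mathrm D(f,\varphi)\ge c_0\varepsilon/4$ for all $f\in\Pi_m$. Both assertions follow from (9). ∎

### A.5 Proof of Theorem 4

Let $K=C_5R\le s$, where $C_5$ is a large integer. Put
$$z_i=x_i-\tfrac12,\qquad S=\tfrac12\sum_{i\le K}z_i^2,\qquad h=S/(2K).$$
Then $h\in W_2^\infty$. By Lemma 1(c), it suffices to prove
$$\int\sum_Jg_J(h_J-h)^2\,d\mathbf x\ge c/K. \tag{10}$$
Fixing the last $s-K$ coordinates does not increase the rank, so we may assume $s=K$.

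Fix a leaf, and write $g=g_J$, $\ell=2Kh_J$ and $\mu=\int g$. The gradients of $g$ and $\ell$ lie in a fixed subspace $\mathcal V$ of dimension at most $2R$. We integrate by parts along a vector field orthogonal to $\mathcal V$.

*Step 1: the vector field.* On the open cube, let $w_i=x_i(1-x_i)$ and $W=\mathrm{diag}(w_i)$. Let $P$ be the orthogonal projection onto $(W\mathcal V)^\perp$. Define
$$r=PWz=W(z-v),\qquad V=Wr,$$
where $v=v(\mathbf x)\in\mathcal V$ is smooth. Then $V\perp\mathcal V$ and $V\cdot\nabla S=|r|^2\le K/64$.

Let $V'$ be the Jacobian of $V$, and put $M=W^{-1}V'W$. Differentiating $V=W^2(z-v)$ gives
$$M=\mathrm{diag}(2w_i'r_i+w_i^2)-Wv'W.$$
The columns of $M$ are orthogonal to $W\mathcal V$, and those of $Wv'W$ belong to $W\mathcal V$. Hence $M=P\,\mathrm{diag}(2w_i'r_i+w_i^2)$, and its Frobenius norm satisfies
$$\|M\|_F^2\le8|r|^2+K/128\le K.$$

The field
$$Y=V\operatorname{div}V-V'V=W(r\operatorname{tr}M-Mr)$$
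is also orthogonal to $\mathcal V$, and $\operatorname{div}Y=(\operatorname{div}V)^2-\operatorname{tr}(M^2)$. For fixed $K$, the $i$th components of $V$ and $Y$ are bounded by a multiple of $w_i$. Their boundary terms on $[\delta,1-\delta]^K$ therefore vanish as $\delta\to0$. The divergence theorem, applied to $gY$ and to $g(S-\ell)V$, gives
$$\int g(\operatorname{div}V)^2=\int g\operatorname{tr}(M^2)\le K\mu,\qquad\int g(S-\ell)\operatorname{div}V=-\int g|r|^2.$$
By the Cauchy-Schwarz inequality,
$$\int g(S-\ell)^2\ge\frac1{K\mu}\Big(\int g|r|^2\Big)^2. \tag{11}$$

*Step 2: the size of $r$.* By (W), the vectors of $\mathcal V$ have at most $(4eC_5)^{2R}$ sign vectors $\varsigma$. For a fixed $\varsigma$, the events
$$\{\varsigma_iz_i\le0,\ \ 1/8\le|z_i|\le3/8\},\qquad i\le K,$$
are independent, and each has probability at least $1/4$. By Hoeffding's inequality, at least $K/8$ of them occur except with probability $e^{-K/32}$. This holds for all these $\varsigma$ simultaneously outside a set of measure at most
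$$(4eC_5)^{2R}e^{-C_5R/32}\le e^{-R}/4\le1/(4m),$$
provided $C_5$ is large.

Outside that set, take $\varsigma=\mathrm{sign}\,v(\mathbf x)$. At least $K/8$ coordinates then have $|z_i-v_i|\ge1/8$ and $w_i\ge7/64$. Thus $|r|^2\ge cK$.

*Step 3: summation.* If $\mu\ge1/(2m)$, Step 2 gives $\int g|r|^2\ge cK\mu/2$. Then (11) gives $\int g(S-\ell)^2\ge cK\mu$. The leaves with $\mu\ge1/(2m)$ have total mass at least $1/2$. Summing over them and dividing by $4K^2$ proves (10). ∎
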